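\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\T}{\mathbf{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\sroel}{\mathit{SROEL}(\sqcap,\times)}
\newcommand{\sroelrt}{\mathit{SROEL}(\sqcap,\times)^{\mathbf{R}}\mathbf{T}}
\newcommand{\tmin}{\models_{\T\mathit{min}}}
\newcommand{\pr}{\mathrm{pr}}

\title{A Short Proof of $\Pi^P_2$-Completeness for $\T$-Minimal Entailment\\
in a Rational Extension of SROEL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of a result of Giordano and Theseider
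Dupr\'e: instance checking under $\T$-minimal entailment is
$\Pi^P_2$-complete for $\sroelrt$, the description logic $\sroel$, with its
usual restrictions on roles, extended by a typicality operator $\T$. For the
upper bound we observe that, once the ranks of the concepts under $\T$ are
fixed, each typicality concept can be replaced by an ordinary conjunction. The
known tractability of classical $\sroel$ then suffices, and no normal form,
answer set encoding or small model construction for the extended logic is
needed. For the lower bound we reduce directly from quantified Boolean
formulas, using four axiom schemes and two-element models. This also repairs
the original hardness argument, whose reduction fails on a two-clause program.
\end{abstract}

\section{Introduction}

Ranked models \citep{LM92} give description logics (DLs) a semantics for
properties that admit exceptions \citep{BHM08,GGOP15}. Domain elements are
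arranged in levels, and a concept $\T(C)$ denotes the instances of $C$ on the
lowest level that meets $C$. Few conclusions hold in all ranked models, so one
usually keeps only the models in which ranks are as low as possible.

\citet{GTD16} developed this approach for $\sroel$ \citep{Kro10}, the tractable
extension of $\mathit{EL}^{++}$ \citep{BBL05} on which OWL~EL is based. They
introduced the $\T$-minimal models of a knowledge base (KB), and their main
complexity result is that instance checking over these models is
$\Pi^P_2$-complete. To obtain membership, they normalize the KB, bound the
number of ranks, and extend Kr\"otzsch's Datalog calculus to an answer set
program of more than fifty rules. They then construct models from answer sets
and answer sets from models, and show that both constructions preserve
minimality. A further calculus, for rational entailment, determines which
concepts are satisfiable. For hardness they sketch a reduction from positive
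disjunctive logic programs.

In this paper we prove the same result, for arbitrary $\sroelrt$ KBs and
arbitrary instance queries, by a shorter route. The preference between models
depends only on the ranks of the concepts that occur under $\T$. We guess these
ranks, and never guess the ranks of individuals. If $C$ is to have rank $j$, we
replace $\T(C)$ by $C\sqcap L_j$, where $L_j$ is a new concept name for level
$j$. Classical axioms say that $C$ meets this level and no lower one. Each guess
is therefore checked by classical reasoning, and minimality is one universal
quantifier over guesses.

For hardness we encode a formula $\forall X\exists Y\varphi$ directly, with
typicality only inside left-hand sides of inclusions. A new argument is needed
here, because the original reduction is incorrect as stated
(Appendix~\ref{app:counter}). We rely on two external results: the tractability
of classical $\sroel$, and the $\Pi^P_2$-completeness of $\forall\exists$
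Boolean formulas.

\section{The logic $\sroelrt$}\label{sec:logic}

We use the language of \citet{GTD16}. With $A$, $R$ and $a$ ranging over
concept, role and individual names, \emph{concepts} $C$ and \emph{extended
concepts} $E$ are given by
\[
\begin{aligned}
C &::= A \mid \top \mid \bot \mid \{a\} \mid C\sqcap C \mid \exists R.C
       \mid \exists R.\mathit{Self},\\
E &::= C \mid \T(C) \mid E\sqcap E \mid \exists R.E .
\end{aligned}
\]
A KB is a finite set of axioms of three kinds. Its TBox consists of inclusions
$E\sqsubseteq E'$. Its ABox consists of assertions $E(a)$ and $R(a,b)$. Its RBox
consists of axioms $R\sqsubseteq R'$, $R\circ S\sqsubseteq R'$,
$R\sqcap S\sqsubseteq R'$, $C\times D\sqsubseteq R$ and
$R\sqsubseteq C\times D$, where $C$ and $D$ are concepts. A \emph{query} is an
assertion. KBs and queries obey the role restrictions of \citet{Kro10}, which
constrain only the RBox and the roles allowed in $\mathit{Self}$ concepts.

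Without $\T$ this is $\sroel$, with the standard semantics and no unique name
assumption. We need one result about it.

\begin{fact}[\citealp{Kro10}]\label{fact}
Satisfiability of a $\sroel$ KB, and entailment of an assertion by such a KB,
are decidable in polynomial time.
\end{fact}

Kr\"otzsch's calculus decides queries $A(a)$ with $A$ a concept name, and the
other cases reduce to this one as usual. For a query $C(a)$, add
$C\sqsubseteq A$ with $A$ new. Read $R(a,b)$ as $(\exists R.\{b\})(a)$. Finally,
a KB is satisfiable iff it does not entail $\bot(a)$.

\begin{definition}
A \emph{ranked interpretation} $\M=\langle\Delta,<,\cdot^I\rangle$ is a
classical interpretation together with a well-founded strict partial order $<$
on $\Delta$ which is modular: $x<y$ implies $x<z$ or $z<y$. The set $\T(C)^I$
consists of the $<$-minimal elements of $C^I$. The other constructors and the
axioms have their classical meaning. $\M$ is a \emph{model} of a KB if it
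satisfies all its axioms.
\end{definition}

Such an order divides $\Delta$ into well-ordered levels. The \emph{rank}
$k_\M(x)$ is the ordinal position of the level of $x$, counted from $0$, so
$x<y$ iff $k_\M(x)<k_\M(y)$.\footnote{\citet{GTD16} leave the range of the rank
function unspecified in their definition, and number the levels from $0$
without gaps in their encoding. Allowing gaps would not change $\T$-minimal
entailment, since closing them preserves $<$ and increases no rank.}
Conversely, every map from $\Delta$ onto a set $\{0,\dots,t\}$ is the rank
function of the order it induces. The rank $k_\M(C)$ of a concept is the least
rank of its instances. If there are none it is $\infty$, which exceeds all
ordinals. Thus
\[
\T(C)^I=\{x\in C^I \mid k_\M(x)=k_\M(C)\}.
\]

Fix a KB $K$ and a query $Q$, and let $C_1,\dots,C_n$ be the concepts $C$ such
that $\T(C)$ occurs in $K$ or in $Q$.

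\begin{definition}
The \emph{profile} of $\M$ is the vector
$\pr(\M)=(k_\M(C_1),\dots,k_\M(C_n))$. We compare vectors componentwise, and
write $q<p$ if $q\le p$ and $q\ne p$. A vector of length $n$ is \emph{compact}
if the set of its entries other than $\infty$ is $\{0,\dots,m-1\}$ for some $m$
with $0\le m\le n$.
\end{definition}

The next statement is a variant of the Small Rank theorem of \citet{GTD16}. It
is proved in Appendix~\ref{app:profiles}.

\begin{proposition}\label{prop:compact}
For every model $\M$ of $K$ there is a model $\N$ of $K$ such that $\pr(\N)$ is
compact and $\pr(\N)\le\pr(\M)$.
\end{proposition}

\section{$\T$-minimal entailment}\label{sec:min}

Let $\mathcal{T}_{K,Q}$ be the set of those $C_i$ which are nonempty in some
model of $K$.

\begin{definition}[\citealp{GTD16}]
A model of $K$ is \emph{$\T$-complete} if every concept of $\mathcal{T}_{K,Q}$
is nonempty in it. We write $\N\prec_\T\M$ if $k_\N(C)\le k_\M(C)$ for all
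$C\in\mathcal{T}_{K,Q}$, with at least one strict inequality. A $\T$-complete
model $\M$ is \emph{$\T$-minimal} if no $\T$-complete model $\N$ of $K$ has
$\N\prec_\T\M$. We write $K\tmin Q$ if all $\T$-minimal models of $K$ satisfy
$Q$. \emph{Instance checking} is the problem of deciding $K\tmin Q$, given $K$
and $Q$.
\end{definition}

Completeness and minimality can be tested together, without computing
$\mathcal{T}_{K,Q}$. Say that a vector $q$ \emph{defeats} a vector $p$ if
\[
q<p, \qquad\text{or}\qquad q_i<p_i=\infty \ \text{ for some } i.
\]
Note that if $q$ defeats $p$, then so does every $q'\le q$. The following is
also proved in Appendix~\ref{app:profiles}.

\begin{proposition}\label{prop:defeat}
A model $\M$ of $K$ is $\T$-minimal iff no model of $K$ has a profile that
defeats $\pr(\M)$.
\end{proposition}

A KB may have many incomparable minimal profiles, and these can represent truth
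assignments. Appendix~\ref{app:lower} uses this to prove the lower bound.

\begin{theorem}\label{th:lower}
Instance checking under $\T$-minimal entailment is $\Pi^P_2$-hard. This holds
even for queries $A(a)$ with $A$ a concept name, and for KBs which have no
nominals or $\mathit{Self}$ concepts, have $\top\times\top\sqsubseteq U$ as
their only RBox axiom, and use $\T$ only inside left-hand sides of concept
inclusions.
\end{theorem}

\section{Ranked models as classical models}\label{sec:classical}

Let $p$ be a compact vector whose finite entries are $0,\dots,m-1$. Take new
concept names $L_0,\dots,L_{m-1}$ and new individual names $b_1,\dots,b_n$. We
obtain a $\sroel$ KB $K_p$ and a query $Q_p$ from $K$ and $Q$ by doing the
following for each $i$.
\begin{itemize}
\item If $p_i=\infty$, replace $\T(C_i)$ by $\bot$ everywhere, and add the axiom
$C_i\sqsubseteq\bot$ to the KB.
\item If $p_i<\infty$, replace $\T(C_i)$ by $C_i\sqcap L_{p_i}$ everywhere, and
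add to the KB the axioms
\[
(C_i\sqcap L_{p_i})(b_i) \qquad\text{and}\qquad
C_i\sqcap L_j\sqsubseteq\bot \quad (0\le j<p_i).
\]
\end{itemize}
The translation takes polynomial time. It leaves the RBox unchanged and uses
only the $\mathit{Self}$ concepts of $K$ and $Q$, so the role restrictions still
hold.

\begin{example}
Let $C_1=\mathit{Student}$ and $C_2=\mathit{Nerd}$, and let $K$ consist of
\[
\begin{aligned}
\mathit{Nerd}&\sqsubseteq\mathit{Student}, &
\mathit{MathHater}\sqcap\mathit{MathLover}&\sqsubseteq\bot,\\
\T(\mathit{Student})&\sqsubseteq\mathit{MathHater}, &
\T(\mathit{Nerd})&\sqsubseteq\mathit{MathLover}.
\end{aligned}
\]
For $p=(0,0)$, the individual $b_2$ belongs to $\mathit{Nerd}\sqcap L_0$ and
hence to $\mathit{Student}\sqcap L_0$. It must both love and hate mathematics,
so $K_p$ is unsatisfiable. For $p=(0,1)$ the conflict disappears.
\end{example}

The $L_j$ need not be disjoint, nor cover the domain: an element is placed on
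the first level that contains it, and above all levels if there is none. This is
why no negation or disjunction is required. The proof of the next proposition is
in Appendix~\ref{app:classical}.

\begin{proposition}\label{prop:classical}
Let $p$ be compact.
\begin{enumerate}
\item[(a)] $K$ has a model with profile $p$ iff $K_p$ is satisfiable.
\item[(b)] $K$ has a model with profile $p$ that falsifies $Q$ iff
$K_p\not\models Q_p$.
\end{enumerate}
\end{proposition}

\section{Deciding $\T$-minimal entailment}

We can now put the pieces together.

\begin{theorem}\label{th:main}
For arbitrary $\sroelrt$ KBs and queries as in Section~\ref{sec:logic}, instance
checking under $\T$-minimal entailment is $\Pi^P_2$-complete.
\end{theorem}

\begin{proof}
Hardness is Theorem~\ref{th:lower}. For membership we show that $K\not\tmin Q$
iff
\begin{equation}\tag{$*$}
\exists p\,\forall q\ \bigl[\,K_p\not\models Q_p \ \text{ and }\
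(K_q \text{ is unsatisfiable, or } q \text{ does not defeat } p)\,\bigr],
\end{equation}
where $p$ and $q$ range over compact vectors.

Let $\M$ be a $\T$-minimal model falsifying $Q$, and let $p=\pr(\M)$. By
Proposition~\ref{prop:defeat}, no profile of a model of $K$ defeats $p$. In
particular none is smaller than $p$, so $p$ is compact by
Proposition~\ref{prop:compact}. Now ($*$) follows from
Proposition~\ref{prop:classical}.

Conversely, let $p$ witness ($*$). By Proposition~\ref{prop:classical}(b), some
model $\M$ of $K$ with profile $p$ falsifies $Q$. If the profile of some model
of $K$ defeated $p$, then by Proposition~\ref{prop:compact} so would a compact
profile $q$ of a model of $K$. Then $K_q$ would be satisfiable by
Proposition~\ref{prop:classical}(a), contrary to ($*$). So $\M$ is $\T$-minimal
by Proposition~\ref{prop:defeat}.

Compact vectors have polynomial size and are recognized in polynomial time. By
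Fact~\ref{fact}, the bracket in ($*$) is decidable in polynomial time. Hence
non-entailment is in $\Sigma^P_2$.
\end{proof}

\section{Conclusions and Related Work}

We have shown that fixing the ranks of the concepts under $\T$ turns a
$\sroelrt$ KB into a classical one, and that the $\Pi^P_2$ upper bound follows
at once. Together with a direct reduction, this proves the completeness result
of \citet{GTD16}. Their answer set encoding also serves as an implementation,
and they compare $\T$-minimal with canonical models; we have not addressed
those contributions.

Several ingredients come from their paper. Proposition~\ref{prop:compact} uses
the rank compression behind their Small Rank theorem, and our individuals $b_i$
play the part of their constants $\mathit{aux}_C$. In the lower bound we reuse
their test $\exists U.(\T(\top)\sqcap A)$ for rank $0$, and their device of a
typical instance of an auxiliary concept $H$ that belongs to all the concepts
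encoding the variables. Forbidding two concepts to have rank $0$ together is the
idea of their Example~2.

Concept names for levels were used by \citet{GGOP14} to encode ranked
$\mathit{SHIQ}$ models in classical $\mathit{SHIQ}$, where negation is
available. Guessing the profile first is what keeps our translation inside a
tractable logic. Our treatment of the existential variables adapts the
saturation technique of \citet{EG95}.

Related bounds are known for other semantics. \citet{BFS11} prove
$\Pi^P_2$-hardness for circumscribed fragments of $\mathit{EL}^\bot$.
\citet{GTD18} adapt their earlier reduction to minimal canonical models, and
\citet{GTD20} obtain $\Pi^P_2$-completeness for a multipreference semantics,
again through preferred answer sets. The example in Appendix~\ref{app:counter}
concerns only the $\T$-minimal semantics.

\appendix

\section{Proofs of Propositions~\ref{prop:compact} and~\ref{prop:defeat}}
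\label{app:profiles}

\begin{proof}[Proof of Proposition~\ref{prop:compact}]
Let $r_0<\dots<r_{m-1}$ be the distinct entries of $\pr(\M)$ other than
$\infty$. Obtain $\N$ from $\M$ by changing only the ranks:
\[
k_\N(x)=\bigl|\{\,j \mid r_j<k_\M(x)\,\}\bigr|.
\]
The values are at most $m$, and elements of rank $r_j$ receive rank $j$, so this
is a rank function. The $C_i$ contain no $\T$ and keep their extensions. If
$k_\M(C_i)=r_j$, then every $x\in C_i^I$ has $k_\N(x)\ge j$, with equality iff
$k_\M(x)=r_j$. So $\T(C_i)$ keeps its extension, and $k_\N(C_i)=j\le r_j$. If
$C_i$ is empty, $\T(C_i)$ stays empty and the rank stays $\infty$. Hence $\N$ is
a model of $K$, and its profile is compact and at most $\pr(\M)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:defeat}]
$\M$ fails to be $\T$-complete exactly when $k_\N(C_i)<k_\M(C_i)=\infty$ for
some $i$ and some model $\N$ of $K$. Suppose now that $\M$ is $\T$-complete. The
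$C_i$ outside $\mathcal{T}_{K,Q}$ have rank $\infty$ in every model of $K$. So a
model $\N$ of $K$ has $\N\prec_\T\M$ iff $\pr(\N)<\pr(\M)$, and any such $\N$ is
itself $\T$-complete.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}: the lower bound}\label{app:lower}

Deciding the truth of $\Phi=\forall X\exists Y\varphi$, with $\varphi$ in
conjunctive normal form, is $\Pi^P_2$-complete \citep{Sto76,Wra76}. We may
assume that $Y\neq\emptyset$ and that $\varphi$ contains the clause
$v\vee\neg v$ for each variable $v$. We identify a truth assignment with the set
of literals it makes true. A set of literals is \emph{consistent} if it contains
no complementary pair.

\paragraph{The KB.}
Take concept names $G$ and $H$, and a concept name $A_\ell$ for each literal
$\ell$. Abbreviate $Z_\ell=\exists U.(\T(\top)\sqcap A_\ell)$. The KB $K$
consists of $\top\times\top\sqsubseteq U$, the assertion $H(h)$, and the
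inclusions
\begin{align}
Z_v\sqcap Z_{\neg v}&\sqsubseteq\bot && \text{for each variable } v,
  \label{a1}\\
H&\sqsubseteq A_\ell && \text{for each literal } \ell, \label{a2}\\
Z_\ell&\sqsubseteq G && \text{for each literal $\ell$ over } Y, \label{a3}\\
G\sqcap\T(H)\sqcap\T(A_{\ell_1})\sqcap\dots\sqcap\T(A_{\ell_s})
  &\sqsubseteq\bot && \text{for each clause } \ell_1\vee\dots\vee\ell_s.
  \label{a4}
\end{align}
The query is $G(h)$. This is a polynomial-time construction of the form required
in the theorem. We show that $K\tmin G(h)$ iff $\Phi$ is true.

\paragraph{Arbitrary models.}
The concepts under $\T$ are $\top$, $H$ and all the $A_\ell$. They are nonempty
in every model of $K$, by $H(h)$ and~\eqref{a2}, so every model is
$\T$-complete. The rank of $\top$ is always $0$. For a model $\M$ put
\[
S(\M)=\{\ell \mid k_\M(A_\ell)=0\}.
\]
Since $U$ is universal, $Z_\ell$ holds everywhere if $\ell\in S(\M)$, and
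nowhere otherwise. By~\eqref{a1}, $S(\M)$ is consistent. Also $k_\M(H)\ge1$,
since otherwise~\eqref{a2} would put every literal in $S(\M)$.

\paragraph{Two-element models.}
For a consistent set $S$ of literals, let $\M_S$ have domain $\{0,1\}$, with
$0<1$, $h^I=1$, $H^I=\{1\}$ and $U$ universal. Let $A_\ell^I$ be $\{0,1\}$ if
$\ell\in S$, and $\{1\}$ otherwise. Let $G^I$ be $\{0,1\}$ if $S$ contains a
literal over $Y$, and empty otherwise. So the $A_\ell$ with $\ell\in S$ have
rank $0$, while $H$ and the other $A_\ell$ have rank $1$.

All axioms other than~\eqref{a4} hold in $\M_S$. Axiom~\eqref{a4} holds if $S$
has no literal over $Y$, because then $G$ is empty. It also holds if $S$ meets
every clause, because $\T(H)^I=\{1\}$ and $\T(A_\ell)^I=\{0\}$ for $\ell\in S$.

\paragraph{Suppose that $\Phi$ is true.}
Let $\M$ be a model falsifying $G(h)$. By~\eqref{a3}, the consistent set $S(\M)$
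contains only literals over $X$. As $\Phi$ is true, it extends to an assignment
$S$ to $X\cup Y$ that satisfies $\varphi$. Then $\M_S$ is a model of $K$. In
$\M_S$ all ranks are at most $1$, and every concept under $\T$ that has rank $0$
in $\M$ still has rank $0$. Moreover, $S$ contains a literal $\ell$ over $Y$,
and $k_{\M_S}(A_\ell)=0<k_\M(A_\ell)$. So $\M_S\prec_\T\M$, and $\M$ is not
$\T$-minimal. Hence $K\tmin G(h)$.

\paragraph{Suppose that $\Phi$ is false.}
Let $\alpha$ be an assignment to $X$ with no extension satisfying $\varphi$.
Then $\M_\alpha$ is a model of $K$ that falsifies $G(h)$. We claim that it is
$\T$-minimal.

Assume that $\M\prec_\T\M_\alpha$ for some model $\M$. Then $k_\M(H)=1$, so the
strict decrease occurs at some $A_\ell$, and $S(\M)\supsetneq\alpha$. By
consistency the additional literals are over $Y$, so by~\eqref{a3} $G$ holds
everywhere in $\M$. Take an instance $x$ of $\T(H)$ in $\M$. It has rank $1$,
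and by~\eqref{a2} it belongs to every $A_\ell$. By~\eqref{a4}, each clause has a
literal $\ell$ such that $x$ is not an instance of $\T(A_\ell)$, which means
that $k_\M(A_\ell)=0$. Thus $S(\M)$ is consistent, contains $\alpha$ and meets
every clause, contrary to the choice of $\alpha$. Hence $K\not\tmin G(h)$. \qed

\section{Proof of Proposition~\ref{prop:classical}}\label{app:classical}

We pass between ranked models of $K$ with profile $p$ and classical models of
$K_p$, keeping the domain and the interpretation of the names in $K$ and $Q$. In
both directions we check that each $\T(C_i)$ has the same extension as its
replacement. Every axiom of $K$, and the query $Q$, then has the same truth
value as its translation, which gives both (a) and (b).

Let $\M$ be a model of $K$ with profile $p$. Interpret $L_j$ as the set of
elements of rank $j$ and, for $p_i<\infty$, interpret $b_i$ as an instance of
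$\T(C_i)$. Since $k_\M(C_i)=p_i$, the added axioms hold, and each $\T(C_i)$
agrees with its replacement.

Conversely, let $I$ be a classical model of $K_p$. Let $k(x)$ be the least $j$
with $x\in L_j^I$, or $m$ if there is no such $j$. If $p_i<\infty$, the added
inclusions give
\[
k(x)\ge p_i \ \text{ for all } x\in C_i^I, \qquad
\text{with equality iff } x\in L_{p_i}^I,
\]
and the added assertion shows that $b_i^I$ attains equality. As $p$ is compact,
$k$ therefore takes all the values $0,\dots,m-1$, and so it is a rank function.
In the resulting ranked interpretation, $C_i$ has rank $p_i$ and $\T(C_i)$ has
extension $(C_i\sqcap L_{p_i})^I$. If $p_i=\infty$, then $C_i$ is empty, and so
is $\T(C_i)$. \qed

\section{A remark on the original reduction}\label{app:counter}

This appendix is not used in the proofs. Appendix~B of \citet{GTD16} maps a
positive disjunctive program to a KB. Proposition~4 there asserts that a
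variable $p_j$ is true in all minimal models of the program iff the KB
$\T$-minimally entails $\T(P_j)(a)$. The argument assumes that $a$ has rank $1$
in every $\T$-minimal model, and this can fail.

Take the program $\{p_1,\ \neg p_1\vee p_2\}$, whose only model is
$\{p_1,p_2\}$. The associated KB has the assertions $P_1(a)$, $P_2(a)$,
$\T(H)(a)$ and $D_S(a)$, and, with $U$ the universal role, the inclusions
\[
\begin{gathered}
\T(\top)\sqcap H\sqsubseteq\bot,\qquad
\{a\}\sqcap D_1\sqcap\exists U.(\T(\top)\sqcap P_1)\sqsubseteq\bot,\\
\{a\}\sqcap D_2\sqcap\T(P_1)\sqcap\exists U.(\T(\top)\sqcap P_2)
\sqsubseteq\bot .
\end{gathered}
\]
Its remaining inclusions force $D_1(a)$ and $D_2(a)$, and they hold whenever
$D_1$, $D_2$ and $D_S$ all denote $\{a^I\}$.

Consider the domain $0<1<2$ with $a^I=2$, $P_1^I=\{1,2\}$, $P_2^I=\{0,2\}$ and
$H^I=D_1^I=D_2^I=D_S^I=\{2\}$. This is a $\T$-complete model in which
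$P_1,P_2,H$ have ranks $1,0,2$. The first two inclusions exclude rank $0$ for
$H$ and for $P_1$, so a preferred model would have ranks $1,0,1$. In such a
model $a$ would be a typical $P_1$, violating the third inclusion. Our model is
therefore $\T$-minimal, and yet it falsifies $\T(P_2)(a)$.

The reduction in Appendix~\ref{app:lower} needs no such assumption about all
minimal models. It uses $k_\M(H)=1$ only for models preferred to $\M_\alpha$,
where this follows from the preference.

\end{document}
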